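# Exact sample-size thresholds for rank-based variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-subset selection with Jaeckel's rank dispersion when $s$ of $p$ predictors are active and $s\log(p/s)$ is proportional to the sample size. The predictors are independent standard normal variables, the errors are i.i.d. and independent of them, $s$ is known, and $s/p\to0$. For every non-decreasing square-integrable weight function and every error distribution, without moment conditions, we find the exact sample size at which the method starts to recover all but a vanishing fraction of the active variables (all of them when $s$ is fixed). The threshold solves an entropy minimization problem, which takes over the role of Pitman efficiency. For errors of finite variance, the Wilcoxon threshold is at most $5/4$ times that of least squares. The Hodges–Lehmann bound $0.864$ is false for this comparison of sample sizes, although it remains true and sharp on the scale of the coefficient of determination. For error densities with finite entropy and a logarithmic moment, a product of spacings of the ordered residuals, which does not involve the error law, reaches the information-theoretic threshold as the number of spacings grows.

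KEY WORDS: Best subset; Hodges–Lehmann bound; Large deviations; Robust linear model.

AMS MATHEMATICS SUBJECT CLASSIFICATION CODES: 62G35; 62J05; 62G30; 62B10.

## 1 Introduction

Rank methods for variable selection are attractive because they are expected to gain much over least squares (LS) for heavy-tailed errors and to lose little otherwise. We examine this expectation in the linear model

$$y_i=\boldsymbol\beta_0'\mathbf x_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\boldsymbol\beta_0\in\mathbb R^p$ has $s$ non-zero entries and the errors are i.i.d. with distribution $F$. Let $\phi$ be a non-decreasing weight function on $(0,1)$, normalized so that $\int\phi=0$ and $\int\phi^2=1$. Let $a_n(i)$ be the numbers $\phi\{i/(n+1)\}$, centred to sum to zero. Jaeckel's [1] dispersion is

$$D_n(\boldsymbol\beta)=\sum_{i=1}^n a_n(i)\,e_{(i)}(\boldsymbol\beta), \tag{2}$$

where $e_{(1)}\le\dots\le e_{(n)}$ are the ordered residuals $y_i-\boldsymbol\beta'\mathbf x_i$. The Wilcoxon weight is $\phi(u)=\sqrt{12}(u-1/2)$.

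Johnson and Peng [2] added a penalty to (2) and proved the oracle property for fixed $p$. Their hard penalty is a continuous surrogate for the number of selected variables. Here we constrain that number directly: $\widehat{\boldsymbol\beta}_n$ denotes any minimizer of $D_n$ among vectors with at most $s$ non-zero entries.

For fixed $p$, rank estimators are compared with LS through Pitman efficiency, which is at least $108/125=0.864$ for Wilcoxon weights [3] and at least one for normal scores [4]. Later work gives rates and oracle properties in high dimensions [5, 6], expansions for non-monotone weights [7], and finite-sample adaptation to unknown errors [8]. These results do not say how many observations are needed to find the right variables. At that sample size the wrong models are exponentially numerous, and the best of them change the residuals by an amount comparable with the errors. The local quadratic approximation of $D_n$ is then unavailable.

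The sample size needed for selection has been studied closely for normal errors and for a known likelihood [9–12]. For LS, non-normal errors enter only through their variance, as in Lapidoth's theorem on nearest-neighbour decoding [13]. We know of no sharp threshold for a rank criterion.

In this paper we find that threshold for every $\phi$ and every $F$, under independent normal predictors and known $s$. We then compare it with the thresholds of LS and of the best possible method. Our variational formula is a relative of the rates used in mismatched decoding [14]. It differs in that the criterion is not a sum over observations and the competing coefficients are fitted freely.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 Main results

We let $n\to\infty$ under the following conditions.

* **(C1)** The $\mathbf x_i$ are independent $N(0,\mathbf I_p)$ vectors, independent of the errors.
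* **(C2)** $s/p\to0$ and $s\log(p/s)/n\to\gamma\in(0,\infty)$.
* **(C3)** For each $\alpha\in(0,1]$, the sum of the $\lceil\alpha s\rceil$ smallest non-zero values of $\beta_{0j}^2$ converges to a limit $P(\alpha)\in(0,\infty)$.

Thus $P(\alpha)$ is the signal variance carried by the weakest fraction $\alpha$ of the active variables. The conditions cover fixed $s$ with $p$ exponential in $n$, and also $s=p^\theta$ for any $\theta<1$. They imply $s/n\to0$.

We first introduce some notation. Throughout, $\varepsilon\sim F$ and $Z\sim N(0,1)$ are independent, $h$ is differential entropy, and $Q_W$ is the quantile function of $W$. The population dispersion is $D(W)=\int_0^1\phi\,Q_W$. Differences of dispersions are always read as single integrals, as in

$$\Delta(W)=D(W)-D(\varepsilon)=\int_0^1\phi(u)\{Q_W(u)-Q_\varepsilon(u)\}\,du .$$

This integral is finite whenever $W-\varepsilon$ is square integrable, even if $\varepsilon$ has no moments.

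For jointly distributed $Y$ and $H$ with $0<EH^2<\infty$, put

$$J(H\mid Y)=\tfrac12\log(2\pi e\,EH^2)-h(H\mid Y),$$

and put $J(0\mid Y)=0$. Equivalently, $J$ is the smallest Kullback–Leibler divergence of the law of $(Y,H)$ from a law under which $H$ is centred normal and independent of $Y$. For $P>0$ and $Y=\varepsilon+\sqrt P Z$, define

$$C_\phi(P)=\inf\{J(H\mid Y):\ \Delta(Y+H)\le0\},\qquad \gamma_\phi=\inf_{0<\alpha\le1}\frac{C_\phi\{P(\alpha)\}}{\alpha}. \tag{3}$$

The first infimum is over all joint laws of $(Y,H)$ with the given law of $Y$. Here $Y$ represents a residual after some active variables are omitted, and $H$ represents the contribution of the inactive variables that replace them.

**THEOREM 2.1** *Assume (C1)–(C3), and let $F$ be arbitrary.*

*(a) If $\gamma<\gamma_\phi$, then $\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0\|\to_P0$. Hence the fraction of active variables omitted tends to zero, and for fixed $s$ the selected model is correct with probability tending to one.*

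*(b) If $\gamma>\gamma_\phi$, there is an $\eta>0$ such that, with probability tending to one, $\widehat{\boldsymbol\beta}_n$ omits more than $\eta s$ active variables.*

*(c) If $F$ has variance $\sigma^2\in(0,\infty)$, both conclusions hold for best-subset LS with an intercept, with $C_\phi$ replaced by $C_{LS}(P)=\frac12\log(1+P/\sigma^2)$.*

The critical sample size is therefore $s\log(p/s)/\gamma_\phi$. Part (c) reproduces the familiar LS threshold [10, 13]. We use the subscripts $W$ and $LS$ for Wilcoxon weights and least squares, so the efficiency of Wilcoxon selection is $\gamma_W/\gamma_{LS}$.

*Remark 1.* Let $g(r)=\Delta(\varepsilon+rZ)$, which is positive for $r>0$. Appendix B shows that, for every $F$,

$$C_W(P)\ge\tfrac12\log\{1+g(1)^2\min(4P,1)\}. \tag{4}$$

Hence $\gamma_W>0$ whenever $P(\alpha)/\alpha$ is bounded away from zero, however heavy the tails of $F$.

We next compare (3) with the classical theory. Let $c_\phi$ be the worst-case Pitman efficiency relative to LS, that is, the infimum of $\sigma_f^2\{\int\phi(F)f'\}^2$ over densities $f$ with finite variance and finite Fisher information. Hodges and Lehmann [3] proved that $c_W=108/125$.

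**THEOREM 2.2** *Let $F$ have variance $\sigma^2\in(0,\infty)$. Put $x=P/\sigma^2$ and $R^2=x/(1+x)$, so that $1-e^{-2C_{LS}(P)}=R^2$.*

*(a) For every weight function, $1-e^{-2C_\phi(P)}\ge c_\phi R^2$.*

*(b) $C_W(P)\ge\frac45C_{LS}(P)$ for all $P$. Consequently $\gamma_W\ge\frac45\gamma_{LS}$.*

*(c) For the density $f(e)=\frac34(1-e^2)$ on $[-1,1]$, as $x\to0$,*

$$\frac{C_W(P)}{C_{LS}(P)}\le\frac{108}{125}\Big\{1-\frac{11}{1750}\,x+o(x)\Big\}.$$

*Remark 2.* By (a), Wilcoxon weights do at least as well as LS would do with $R^2$ multiplied by $0.864$. By (c), that constant cannot be increased. Part (c) also shows that the usual reading of the bound, as a ratio of sample sizes, is false for variable selection. The worst-case ratio lies in $[0.8,\,0.864)$. The violation we exhibit is small, and we have not determined the exact infimum.

Finally we compare rank methods with all methods. Let $I(P)$ be the mutual information between $Z$ and $\varepsilon+\sqrt PZ$, and put $\gamma_I=\inf_\alpha I\{P(\alpha)\}/\alpha$. The dispersion (2) is a weighted sum of spacings of the ordered residuals. Replacing the sum by a product leads to

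$$S_m(\boldsymbol\beta)=\sum_{j=1}^{m-2}\log\big\{e_{(\lceil n(j+1)/m\rceil)}(\boldsymbol\beta)-e_{(\lceil nj/m\rceil)}(\boldsymbol\beta)\big\}. \tag{5}$$

Up to normalization this is a spacing estimate of entropy [15]. Minimizing it follows the idea of universal minimum-entropy decoding [16].

**THEOREM 2.3** *Assume (C1)–(C3).*

*(a) Let $\gamma>\gamma_I$, and let the coordinates of $\boldsymbol\beta_0$ be permuted uniformly at random. There is an $\eta>0$ such that every rule selecting at most $s$ variables, even one that knows $F$, omits more than $\eta s$ active variables with probability bounded away from zero.*

*(b) Always $C_\phi(P)\le I(P)$. Equality holds for all $P$ if $F$ has a log-concave density $f$ with finite Fisher information and $\phi\propto-(f'/f)\circ Q_\varepsilon$.*

*(c) Let $F$ have a density $f$ with $E|\log f(\varepsilon)|<\infty$ and $E\log(1+|\varepsilon|)<\infty$, and let $\gamma<\gamma_I$. For each $\delta>0$ and every sufficiently large fixed $m$, with probability tending to one, every $s$-sparse $\boldsymbol\beta$ with $S_m(\boldsymbol\beta)\le S_m(\boldsymbol\beta_0)$ satisfies $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\delta$.*

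Part (a) is a standard converse, as in [11], included for completeness. Part (c) applies in particular to every $s$-sparse minimizer of (5). Thus ignorance of the error law does not change the leading constant of the sample size. How large $m$ must be depends on $F$, $\gamma$, $\delta$ and $P(\cdot)$.

## 3 Examples

Suppose the non-zero coefficients have equal magnitude and $\|\boldsymbol\beta_0\|^2=P$. Concavity of the logarithm gives $\gamma_{LS}=C_{LS}(P)$, while $\gamma_W\le C_W(P)$. For the density in Theorem 2.2(c) and small fixed $P$, there is therefore a non-empty interval of $\gamma$ on which LS succeeds and Wilcoxon selection fails even with $125/108$ times as many observations.

Table 1 evaluates the best of the lower bounds in Theorem 2.2(a), (B1) and (B2), rounded down. Each entry is valid for every $F$ of finite positive variance.

*Table 1. Guaranteed values of $C_W(P)/C_{LS}(P)$.*

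| $P/\sigma^2$ | 0.1 | 1 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Lower bound | 0.858 | 0.848 | 0.821 | 0.933 | 0.984 |

For logistic errors, Theorem 2.3(b) shows that Wilcoxon selection has the optimal threshold at every signal strength. For Cauchy errors, which are prominent in the simulations of [2], Theorem 2.1 and (4) give a threshold of order $s\log(p/s)$ when the coefficients have equal magnitude. The criterion (5) then approaches the optimal constant as $m$ grows.

## 4 Remarks

We have shown that, at the smallest sample sizes for which selection is possible, the performance of a rank criterion is governed by (3). The classical efficiency constants still control it, through Theorem 2.2(a), but they are no longer bounds on ratios of sample sizes.

The results concern exhaustive search with known $s$ and independent normal predictors. They make no claim about fast algorithms or about a data-driven choice of model size. When $s\to\infty$, they concern the fraction of variables recovered rather than exact recovery. These extensions, and the exact worst-case constant in Remark 2, remain open.

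## Appendix A: Proof of Theorem 2.1

We write $\|\cdot\|_2$ for $L^2$ norms, $N$ for the standard normal law, and $\mathrm{KL}$ for Kullback–Leibler divergence. The step functions $\phi_n(u)=a_n(\lceil nu\rceil)$ converge to $\phi$ in $L^2$ [17].

**LEMMA A.1** *Let $X$ be any random variable and let $EV^2<\infty$.*

*(i) $\|Q_{X+V}-Q_X\|_2\le\|V\|_2$.*

*(ii) If $(X_n,V_n)\to(X,V)$ in law and $EV_n^2$ is bounded, then $\int\phi_n(Q_{X_n+V_n}-Q_{X_n})\to D(X+V)-D(X)$. The same holds with $\phi$ in place of $\phi_n$.*

*(iii) If $X$ has a continuous distribution function $F_X$, then $D(X+V)-D(X)\ge E[\phi\{F_X(X)\}V]$.*

*(iv) The function $g$ is convex and $g(0)=0$. If $F_t$ and $f_t$ are the distribution function and density of $\varepsilon+tZ$, then for almost all $t>0$,*

$$g'(t)=-t\int\phi(F_t)f_t'>0.$$

*Proof.* (i) Clip $X$ and $X+V$ to $[-M,M]$. The monotone coupling of the clipped variables minimizes their mean squared difference. Let $M\to\infty$ and use Fatou's lemma.

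(ii) The quantile differences converge almost everywhere and are bounded in $L^2$ by (i). Hence they converge weakly in $L^2$.

(iii) Let $U=\phi\{F_X(X)\}$, and let $X_M$ be $X$ clipped to $[-M,M]$. Then $E(UX_M)=D(X_M)$, and the rearrangement inequality gives $E\{U(X_M+V)\}\le D(X_M+V)$. Subtract and apply (ii).

(iv) Put $U_t=\phi\{F_t(\varepsilon+tZ)\}$. By (i), $g$ is continuous, and by (iii), $E(U_tZ)$ is a subgradient of $g$ at each $t>0$. This subgradient is positive because, given $\varepsilon$, $U_t$ is a non-decreasing, non-constant function of $Z$. The formula follows from $E(Z\mid\varepsilon+tZ=w)=-tf_t'(w)/f_t(w)$. ∎

Put $\Psi(u)=-\int_0^u\phi$, which is concave and positive on $(0,1)$. Part (ii) of the next lemma is a one-dimensional form of Talagrand's transportation inequality [18].

**LEMMA A.2** *(i) If $W$ has a density and finite variance, then $h(W)\le\log D(W)-\int_0^1\log\Psi$.*

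*(ii) If $H\ne0$ and $J=J(H\mid Y)<\infty$, there is a standard normal $Z'$, independent of $Y$, with $\kappa:=E(HZ')\ge e^{-J}\|H\|_2$. If moreover $Y=\varepsilon+\sqrt PZ$ with $P\ge0$, then*

$$\Delta(Y+H)\ge g\big(\sqrt{P+\kappa^2}\big)-\kappa\sqrt{e^{2J}-1}. \tag{A1}$$

*(iii) If $h(Y)$ is finite and $E\log(1+|Y|)<\infty$, then $h(Y+H)\ge h(Y)-J(H\mid Y)$.*

*Proof.* (i) Integration by parts gives $D(W)=\int\Psi\,dQ_W\ge\int\Psi Q_W'$. Also $h(W)=\int\log Q_W'$. Apply Jensen's inequality.

(ii) Let $Z'$ be the normal quantile of the conditional distribution function of $H$ given $Y$, evaluated at $H$. For normal scores, $\int\log\Psi=-\frac12\log(2\pi e)$. Applying (i) conditionally gives

$$E(HZ'\mid Y=y)\ge(2\pi e)^{-1/2}\exp\{h(H\mid Y=y)\}.$$

Jensen's inequality yields the bound on $\kappa$. Then $\|H-\kappa Z'\|_2^2=\|H\|_2^2-\kappa^2\le\kappa^2(e^{2J}-1)$, and (A1) follows from Lemma A.1(i).

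(iii) We have $h(Y+H)\ge h(Y\mid H)=h(Y)-I(H;Y)$, and $I(H;Y)\le J(H\mid Y)$. ∎

Place all the samples on one probability space. The next lemma describes the residuals that sparse models can produce.

**LEMMA A.3** *There is a constant $K$ for which the following holds almost surely. Take any $s$-sparse vectors $\boldsymbol\beta_n\ne\boldsymbol\beta_0$ along any subsequence. Let $k_n$ be the number of inactive variables used by $\boldsymbol\beta_n$, and put*

$$\lambda_n=\|\boldsymbol\beta_n-\boldsymbol\beta_0\|,\qquad v_i=\mathbf x_i'(\boldsymbol\beta_0-\boldsymbol\beta_n)/\lambda_n.$$

*Along a further subsequence, $n^{-1}\sum v_i^2\le K^2$, $k_n/s\to\alpha\in[0,1]$, $\lambda_n\to\lambda\in[0,\infty]$, and the empirical law of $(\varepsilon_i,v_i)$ converges to the law of a pair $(\varepsilon,V)$ with these properties.*

*(i) $\varepsilon\sim F$, $EV^2\le K^2$, and the divergence of the law of $(\varepsilon,V)$ from $F\otimes N$ is at most $\gamma\alpha$.*

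*(ii) If $\lambda<\infty$ and $0<\alpha'<\alpha$, then $\varepsilon+\lambda V$ can be written as $Y+H$, where $Y=\varepsilon+\sqrt{P(\alpha')}\,Z$ and $J(H\mid Y)\le\gamma\alpha$.*

*Proof.* Let $\mathbf X$ be the design matrix. The norm of an $n\times2s$ standard normal matrix exceeds $\sqrt n+\sqrt{2s}+t$ with probability at most $e^{-t^2/2}$. There are $e^{O(n)}$ supports of size $2s$. By the Borel–Cantelli lemma, for a suitable $K$, eventually $\|\mathbf X\mathbf u\|^2\le K^2n\|\mathbf u\|^2$ for all $2s$-sparse $\mathbf u$.

Write $\boldsymbol\beta_0-\boldsymbol\beta_n=r_n\mathbf u_1+b_n\mathbf u_2$, where $r_n,b_n\ge0$ and $\mathbf u_1,\mathbf u_2$ are unit vectors on the active and inactive coordinates, respectively. If a component vanishes, use a fixed coordinate vector. On each support, approximate the unit sphere by a net of mesh $s/n$. Such a net has $e^{o(n)}$ points, and replacing $\mathbf u_1,\mathbf u_2$ by net points does not affect weak limits of the empirical law of

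$$(\varepsilon_i,\ \mathbf x_i'\mathbf u_1,\ \mathbf x_i'\mathbf u_2). \tag{A2}$$

For $\alpha''>0$, there are at most $\exp\{n(\gamma\alpha''+o(1))\}$ pairs of net points with $k_n\le\alpha''s$.

For a fixed pair, the triples (A2) are i.i.d. with law $\mu=F\otimes N\otimes N$. Sanov's theorem [19] bounds the probability that their empirical law lies in a weakly closed set $B$ by $\exp\{-n\inf_B\mathrm{KL}(\cdot\|\mu)+o(n)\}$. Apply this, a union bound and the Borel–Cantelli lemma to the closed balls of a countable base and to rational $\alpha''$ with $\gamma\alpha''<\inf_B\mathrm{KL}$. Since the divergence is lower semicontinuous, every limit $\nu$ satisfies $\mathrm{KL}(\nu\|\mu)\le\gamma\alpha$.

The same argument for the first two coordinates involves only $e^{o(n)}$ net points, so their limiting law is $F\otimes N$. Limits exist by tightness, because the empirical law of the errors converges and the other two second moments are bounded. Part (i) follows by data processing.

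For (ii), let $(\varepsilon,Z_1,Z_2)\sim\nu$, and let $r,b$ be the limits of $r_n,b_n$. The vector $\boldsymbol\beta_n$ omits at least $k_n$ active variables, so $r^2\ge P':=P(\alpha')$. By additional randomization given $Z_1$, write $rZ_1=\sqrt{P'}Z+\sqrt{r^2-P'}Z''$ with $Z,Z''$ independent standard normal. This does not change the divergence from the corresponding product law. Put $H=\sqrt{r^2-P'}Z''+bZ_2$ and apply data processing. ∎

For a vector $\mathbf w$, put $\Delta_n[\mathbf w]=n^{-1}\sum a_n(i)(w_{(i)}-\varepsilon_{(i)})$. Write $\Delta_n(\boldsymbol\beta)=\{D_n(\boldsymbol\beta)-D_n(\boldsymbol\beta_0)\}/n$.

**Part (a).** Consider a sequence with $\Delta_n(\boldsymbol\beta_n)\le0$ and extract limits by Lemma A.3.

We first show that $\lambda<\infty$. The variable $V$ has a density, so Lemma A.1(ii) gives

$$t^{-1}\Delta(\varepsilon+tV)=D(\varepsilon/t+V)-D(\varepsilon/t)\to D(V)>0\qquad(t\to\infty).$$

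Fix $t$ with $\Delta(\varepsilon+tV)>0$. If $\lambda=\infty$, then $\Delta_n$ is eventually positive at the point of the segment from $\boldsymbol\beta_0$ to $\boldsymbol\beta_n$ at distance $t$ from $\boldsymbol\beta_0$. Convexity gives $\Delta_n(\boldsymbol\beta_n)>0$, a contradiction. Thus $\lambda<\infty$, and Lemma A.1(ii) gives $\Delta(\varepsilon+\lambda V)\le0$.

Now let $\gamma<\gamma_\phi$. If $\alpha>0$, choose $\alpha'<\alpha$ with $\gamma\alpha<\gamma_\phi\alpha'\le C_\phi\{P(\alpha')\}$. Then Lemma A.3(ii) contradicts (3). So $\alpha=0$, and $V$ is standard normal and independent of $\varepsilon$. Hence $g(\lambda)\le0$, which forces $\lambda=0$. The statements about selection follow from $P(\alpha)>0$.

**Part (b).** We construct a wrong model with smaller dispersion than $\boldsymbol\beta_0$. The construction uses a second moment calculation for a sparse superposition code, as in [20], and Frieze's device of strengthening such a calculation by concentration [21].

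*Step 1: the target law.* Choose $\alpha$ with $C_\phi(P)<\gamma\alpha$, where $P=P(\alpha)$. Choose $H$ with $J(H\mid Y)<\gamma\alpha$ and $\Delta(W)\le0$, where $W=Y+H$. Then $H\neq0$, because $g(\sqrt P)>0$, and $W$ has a density.

Replace $H$ by $H-t\tanh W$ for small $t>0$. The new sum is an increasing function of $W$, and its dispersion is smaller by $t\int\phi\tanh(Q_W)>0$. The conditional entropy falls by at most $-\log(1-t)$, and $EH^2$ changes continuously. We may therefore assume $\Delta(Y+H)<-4\delta$ for some $\delta>0$, still with $J(H\mid Y)<\gamma\alpha$.

Put $b^2=EH^2$. Let $\ell(y,\cdot)$ be the conditional density of $H$ with respect to $N(0,b^2)$. Replace it by $\min(\ell,B)+c_B(y)$, where $c_B(y)\in[0,1]$ restores total mass one. These densities are dominated by $\ell+1$ and converge to $\ell$ as $B\to\infty$. By dominated convergence and Lemma A.1(ii), we may assume that $\ell$ is bounded and

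$$J:=E\log\ell(Y,H)<\gamma\alpha,\qquad\Delta(Y+H)<-4\delta.$$

*Step 2: the competitors.* Put $k=\lceil\alpha s\rceil$, and delete the $k$ weakest active variables from $\boldsymbol\beta_0$. By (C3), the resulting residuals differ by $o_P(1)$ in root mean square from variables $Y_i=\varepsilon_i+\sqrt PZ_i$, obtained by rescaling the deleted signal.

Form $k$ disjoint blocks of $M=\lfloor(p-s)/k\rfloor$ inactive columns. For large $n$, $k\log M\ge nJ$. Each $\mathbf j\in\{1,\dots,M\}^k$ picks one column from each block, say $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$. Put

$$\mathbf H^{\mathbf j}=bk^{-1/2}\sum_l\boldsymbol\xi_l,\qquad L^{\mathbf j}=\prod_i\ell(Y_i,H_i^{\mathbf j}).$$

Up to the $o_P(1)$ term, $\mathbf Y+\mathbf H^{\mathbf j}$ is the residual vector of an $s$-sparse model.

Let $\mathcal G$ be generated by the errors and the active columns. For $A\subset\{1,\dots,k\}$, let $L_A^{\mathbf j}$ be the conditional expectation of $L^{\mathbf j}$ given $\mathcal G$ and $(\boldsymbol\xi_l)_{l\in A}$. Fix $0<\zeta<\delta^2/(8b^2)$, and define

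$$E^{\mathbf j}=\big\{\Delta_n[\mathbf Y+\mathbf H^{\mathbf j}]\le-4\delta\big\}\cap\big\{\log L_A^{\mathbf j}\le n(|A|J/k+\zeta)\text{ for all }A\big\}.$$

Let $\Pr^*$ be the law with density $L^{\mathbf j}$. It agrees with the original law on $\mathcal G$. We claim that $\Pr^*(E^{\mathbf j})\to1$.

Under $\Pr^*$ the rows are i.i.d., and $(Y_i,H_i^{\mathbf j})$ has the law of $(Y,H)$. The first event therefore has probability tending to one, by Lemma A.1(ii).

For the second, $\log L_A^{\mathbf j}$ is a sum of $n$ i.i.d. terms $\log\ell_A$, whose mean $J_{|A|}$ depends only on $|A|$. By the chain rule,

$$J_l-J_{l-1}=E^*\,\mathrm{KL}\big\{\text{law of }\xi_{l1}\text{ given }Y_1,\xi_{11},\dots,\xi_{l-1,1}\ \big\|\ N\big\}.$$

These increments are non-decreasing in $l$, by exchangeability and convexity of the divergence. Since $J_0=0$ and $J_k=J$, we get $J_{|A|}\le|A|J/k$.

The terms $\log\ell_A$ are bounded above, and $E^*\log^2\ell_A=E(\ell_A\log^2\ell_A)$ is bounded, both uniformly in $A$ and $n$. Hence $E^*\ell_A^t\le1+tJ_{|A|}+C t^2$ for $0<t\le1$ and a constant $C$. Chernoff's bound gives each $A$ a failure probability at most $e^{-cn}$, with $c>0$ fixed. As $2^k=e^{o(n)}$, the claim follows.

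*Step 3: second moment and concentration.* Put $T=M^{-k}\sum_{\mathbf j}L^{\mathbf j}1(E^{\mathbf j})$. Then $E(T\mid\mathcal G)=\Pr^*(E^{\mathbf j}\mid\mathcal G)\to_P1$.

Suppose $\mathbf j$ and $\mathbf j'$ agree exactly on $A$. Given $\mathcal G$ and their shared columns, $L^{\mathbf j}$ and $L^{\mathbf j'}$ are independent with common mean $L_A^{\mathbf j}$. Therefore

$$E\{L^{\mathbf j}1(E^{\mathbf j})L^{\mathbf j'}1(E^{\mathbf j'})\mid\mathcal G\}\le e^{n(|A|J/k+\zeta)}E(L_A^{\mathbf j}\mid\mathcal G)\le M^{|A|}e^{n\zeta}.$$

Such pairs form a fraction at most $M^{-|A|}$ of all pairs, so $E(T^2\mid\mathcal G)\le2^ke^{n\zeta}$. Let $\Gamma=\min_{\mathbf j}\Delta_n[\mathbf Y+\mathbf H^{\mathbf j}]$. By Cauchy–Schwarz, with probability tending to one,

$$\Pr(\Gamma\le-4\delta\mid\mathcal G)\ge\Pr(T>0\mid\mathcal G)\ge2^{-k-2}e^{-n\zeta}.$$

Given $\mathcal G$, $\Gamma$ is a $2b/\sqrt n$-Lipschitz function of the inactive columns for large $n$. By Gaussian concentration [22], it differs from its conditional median by at least $\delta$ with probability at most $2\exp\{-n\delta^2/(8b^2)\}$. Our choice of $\zeta$ forces the median to be at most $-3\delta$. Thus $\Gamma\le-2\delta$, and hence $\Delta_n(\widehat{\boldsymbol\beta}_n)\le-\delta$, with probability tending to one.

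*Step 4: nearly correct models cannot do as well.* Choose $\eta>0$ so that $t:=(e^{2\gamma\eta}-1)^{1/2}<\min\{\delta,g(1)\}$. Suppose a sequence with $k_n\le\eta s$ has $\Delta_n(\boldsymbol\beta_n)\le-\delta$. As in part (a), it has a limit with $0<\lambda<\infty$ and $\Delta(\varepsilon+\lambda V)\le-\delta$. Also $J(\lambda V\mid\varepsilon)\le\gamma\eta$.

By (A1) with $P=0$, we have $\Delta(\varepsilon+\lambda V)\ge g(\kappa)-\kappa t$. This is at least $-t$, since $g\ge0$ and $g(\kappa)\ge\kappa g(1)$ for $\kappa\ge1$. This contradiction shows that, with probability tending to one, $\widehat{\boldsymbol\beta}_n$ uses more than $\eta s$ inactive variables. It then omits at least as many active ones.

**Part (c).** Replace $D(W)$ by the standard deviation of $W$, and $D_n/n$ by that of the residuals. This criterion is convex and 1-Lipschitz in $L^2$, and $g(r)=\sqrt{\sigma^2+r^2}-\sigma$. Part (a) and Step 4 use only the inequality $\liminf\Delta_n\ge\Delta$, which holds by Fatou's lemma. Step 1 holds because $\mathrm{cov}(W,\tanh W)>0$ and by dominated convergence, and Step 2 holds by the law of large numbers. The rest is unchanged.

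It remains to evaluate (3). Lemma A.2(ii) gives $\mathrm{corr}(H,Y)^2\le1-e^{-2J}$, so $\mathrm{var}(Y+H)\ge e^{-2J}(\sigma^2+P)$. The constraint therefore requires $J\ge\frac12\log(1+P/\sigma^2)$. Equality is attained by $H=-\rho(Y-EY)+\sqrt\rho\,\sigma Z'$, with $\rho=P/(\sigma^2+P)$ and $Z'$ an independent standard normal. ∎

## Appendix B: Proof of Theorem 2.2

**LEMMA B.1** *Suppose that $g(r)\ge\mu(\sqrt{\tau^2+r^2}-\tau)$ for all $r\ge0$, where $\mu,\tau>0$. Then*

$$1-e^{-2C_\phi(P)}\ge A^2:=\frac{\mu^2P}{\tau^2+P}.$$

*Proof.* Since $g(r)\le r$, we have $A<\mu\le1$. Let $H\ne0$ satisfy $e^{-2J(H\mid Y)}>1-A^2$. We show that $\Delta(Y+H)>0$.

Take $Z'$ from Lemma A.2(ii). For $t\ge0$, put $V_t=Y+tZ'$ and $U_t=\phi\{F_{V_t}(V_t)\}$. The map $t\mapsto U_t$ is continuous in $L^2$, since it is almost surely continuous at each $t$ and has constant norm one. Also $E(U_0Z')=0$. Lemma A.1(iii) gives

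$$tE(U_tZ')\ge g\big(\sqrt{P+t^2}\big)-g\big(\sqrt P\big),$$

so $\liminf_{t\to\infty}E(U_tZ')\ge\mu$. We can therefore choose $t$ with $E(U_tZ')=A$.

In $L^2$, the angle between $U_t$ and $Z'$ is $\arccos A$. The angle between $Z'$ and $H$ is smaller than $\arcsin A$. The two angles sum to less than $\pi/2$, so $E(U_tH)>0$. By Lemma A.1(iii),

$$\Delta(Y+H)\ge\Delta(V_t)+E\{U_t(H-tZ')\}>\mu\big(\sqrt{\tau^2+P+t^2}-\tau\big)-tA.$$

The right side is non-negative, because Cauchy–Schwarz gives $\sqrt{\tau^2+P+t^2}\ge\tau+t\sqrt{P/(\tau^2+P)}$. ∎

**Part (a).** The density $f_r$ has variance $\sigma^2+r^2$ and finite Fisher information. By Lemma A.1(iv), $g'(r)\ge r\sqrt{c_\phi/(\sigma^2+r^2)}$. Integrate, and apply Lemma B.1 with $\mu^2=c_\phi$ and $\tau=\sigma$. The case $c_\phi=0$ is trivial.

**Part (b).** For Wilcoxon weights, $\Psi(u)=\sqrt3\,u(1-u)$. Hence $D(W)=\sqrt3\int F_W(1-F_W)$ and $g'(r)=\sqrt{12}\,r\int f_r^2$. By Cauchy–Schwarz,

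$$D(\varepsilon+rZ)\,g'(r)\ge6r\Big\{\int f_r\sqrt{F_r(1-F_r)}\Big\}^2=k_0r,\qquad k_0=\frac{3\pi^2}{32}.$$

Integrating gives $D(\varepsilon+rZ)^2\ge D(\varepsilon)^2+k_0r^2$. Since $D(\varepsilon)\le\sigma$, it follows that $g(r)\ge\sqrt{\sigma^2+k_0r^2}-\sigma$. Lemma B.1 with $\mu^2=k_0$ and $\tau^2=\sigma^2/k_0$ yields

$$e^{2C_W(P)}\ge\frac{1+k_0x}{1+k_0(1-k_0)x}\ge\frac{1+0.925x}{1+0.07x}. \tag{B1}$$

For a second bound, let $H$ be feasible in (3) with finite $J$. Then $D(Y+H)\le\sigma$, and Lemma A.2(i) gives $h(Y+H)\le\log\sigma+2-\frac12\log3$. Also $h(Y)\ge\frac12\log(2\pi eP)$. By Lemma A.2(iii),

$$e^{2C_W(P)}\ge6\pi e^{-3}x\ge0.938x. \tag{B2}$$

We must show that $e^{2C_W}\ge(1+x)^{4/5}$. For $x\ge4$ this follows from (B2), because $x/(1+x)^{4/5}$ is increasing and $0.938\cdot4>3.63>5^{4/5}$.

For $x\le4$, consider

$$\log(1+0.925x)-\log(1+0.07x)-0.8\log(1+x).$$

Its derivative has the sign of $0.055+0.059x-0.0518x^2$, so it first increases and then decreases. It vanishes at zero, and it is positive at $x=4$ because $4.7/1.28>3.63$. Thus (B1) suffices.

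**Part (c).** Here $\sigma^2=1/5$ and $x=5P$. On $[-1,1]$, put $u(e)=2F(e)-1=(3e-e^3)/2$, so that $u'=2f$. With $u$ and its derivatives evaluated at $\varepsilon$, direct integration gives

$$Eu^2=\tfrac13,\quad Eu'=\tfrac65,\quad E(u')^2=\tfrac{54}{35},\quad E(uu'')=-\tfrac{27}{35},\quad u'''=-3,\quad\int(f')^2=\tfrac32 .$$

For $t=O(P)$ and an independent standard normal $Z'$, take

$$H=-t\{u(\varepsilon)+u'(\varepsilon)\sqrt PZ\}+\sqrt PZ' .$$

Since $h(H\mid Y)\ge h(H\mid\varepsilon,Z)=\frac12\log(2\pi eP)$,

$$2J(H\mid Y)\le\log\Big\{1+\frac{t^2}{P}\Big(\frac13+\frac{54}{35}P\Big)\Big\}. \tag{B3}$$

Put $W=Y+H$. Given $\varepsilon$, the difference $W-\varepsilon$ is normal with mean $-tu$ and variance $2P-2tPu'+O(P^3)$. Let $\rho$ be a primitive of $2F-1$ on the whole line. Then

$$\Delta(W)/\sqrt3=E\rho(W)-E\rho(\varepsilon)-\int(F_W-F)^2 . \tag{B4}$$

On $[-1,1]$, $\rho$ is a quartic polynomial. Outside this interval it differs from that polynomial by $O\{(|w|-1)^3+(|w|-1)^4\}$. Because $\Pr(1-|\varepsilon|\le z)=O(z^2)$, this difference contributes $O(P^{5/2})$ to $E\rho(W)$. Expanding the quartic about $\varepsilon$ gives

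$$E\rho(W)-E\rho(\varepsilon)=-\frac t3+\frac65P+t^2\!\int u^2f^2-\frac{27}{35}tP-\frac32P^2+o(P^2).$$

For each $|w|<1$, Taylor expansion gives $F_W(w)-F(w)=tu(w)f(w)+Pf'(w)+o(P)$. When $t/P$ converges, Fatou's lemma therefore yields

$$\int(F_W-F)^2\ge t^2\!\int u^2f^2-\frac{27}{35}tP+\frac32P^2+o(P^2).$$

Substituting into (B4),

$$\Delta(W)/\sqrt3\le-\frac t3+\frac65P-3P^2+o(P^2).$$

For any fixed $\zeta>0$, the choice $t=\frac{18}5P-(9-\zeta)P^2$ thus makes $H$ feasible for small $P$. Insert it in (B3) and let $\zeta\downarrow0$. With $c=108/125$, we obtain

$$2C_W(P)\le\log\Big\{1+cx\Big(1-\frac{13}{175}x\Big)\Big\}+o(x^2)=cx\Big(1-\frac{443}{875}x\Big)+o(x^2).$$

Dividing by $2C_{LS}(P)=x(1-x/2)+o(x^2)$ proves (c). ∎

**Proof of (4).** By Plancherel's identity, $\int f_r^2$ is non-increasing in $r$. Hence $g(r)/r^2$ is non-increasing, and together with convexity this gives $g(r)\ge g(1)\min(r^2,r)$. Thus

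$$g\big(\sqrt{P+\kappa^2}\big)\ge\kappa\,g(1)\min(2\sqrt P,1).$$

Now apply (A1). ∎

## Appendix C: Proof of Theorem 2.3

**Part (a).** Choose $\alpha$ with $I\{P(\alpha)\}<\gamma\alpha$, and put $k=\lceil\alpha s\rceil$. Reveal the positions and values of the $s-k$ strongest coefficients, and subtract their contribution from the responses. The remaining support is uniform over $N_0=\binom{p-s+k}{k}$ sets, and $\liminf n^{-1}\log N_0\ge\gamma\alpha$.

Let $P_n\to P(\alpha)$ be the squared norm of the remaining coefficient vector. Given that vector and the design, the responses are independent, and the signal in each row is marginally $N(0,P_n)$. So the mutual information between the support and the data is at most $nI(P_n)$. The chain rule gives $0\le I(P')-I(P)\le\frac12\log(P'/P)$ for $P'\ge P$. Hence $\limsup I(P_n)\le I\{P(\alpha)\}$.

A selected set of size at most $s$ omits at most $\eta s$ elements of at most

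$$N_1=2^s\sum_{j\le\eta s}\binom pj\le\exp\{n(\gamma\eta+o(1))\}$$

of the possible supports. Fano's inequality for approximate recovery [23] bounds the probability of this event by $\{nI(P_n)+\log2\}/\log(N_0/N_1)$. Its upper limit is at most $I\{P(\alpha)\}/\{\gamma(\alpha-\eta)\}$, which is less than one for small $\eta$.

**Part (b).** The choice $H=-\sqrt PZ$ is feasible in (3) and has $J(H\mid Y)=I(P)$.

For the matched weight, $\Psi=c\,f\circ Q_\varepsilon$ with a constant $c>0$. Then $D(\varepsilon)=c$ and $\int\log\Psi=\log c-h(\varepsilon)$. By Lemma A.2(i), every feasible $H$ with finite $J$ satisfies $h(Y+H)\le h(\varepsilon)$. Lemma A.2(iii) then gives $J(H\mid Y)\ge h(Y)-h(\varepsilon)=I(P)$.

**Part (c).** For $u\in(j/m,(j+1)/m]$ with $1\le j\le m-2$, put

$$q_m(u)=m\big[Q_\varepsilon\{((j+1)/m)+\}-Q_\varepsilon(j/m)\big],$$

where the plus sign denotes a right limit. Define

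$$\bar h_m=\int_{1/m}^{1-1/m}\log q_m,\qquad h_m(W)=\int_{1/m}^{1-1/m}\log Q_W' .$$

*Step 1: $\limsup\bar h_m\le h(\varepsilon)$.* We have $q_m\to Q_\varepsilon'$ almost everywhere. Let $\tilde q_m$ be defined like $q_m$, with $\arctan Q_\varepsilon$ in place of $Q_\varepsilon$. Then $\int\tilde q_m\le2\pi$, and for almost all $u$,

$$q_m(u)\le\big[1+Q_\varepsilon(u/2)^2+Q_\varepsilon\{(1+u)/2\}^2\big]\,\tilde q_m(u).$$

The logarithmic moment therefore makes the positive parts of $\log q_m$ uniformly integrable. Fatou's lemma proves the claim.

*Step 2: limits for fixed $m$.* Suppose the conclusion fails for a given $m$. Then, on the almost sure event of Lemma A.3, some sequence satisfies $\lambda_n>\delta$ and $S_m(\boldsymbol\beta_n)\le S_m(\boldsymbol\beta_0)$. Extract limits $\alpha_m$, $\lambda_m\ge\delta$ and $V_m$.

If $\lambda_m=\infty$, the residuals divided by $\lambda_n$ converge in empirical law to $V_m$, which has a density. Every spacing in (5) then diverges, which is impossible. So $W_m=\varepsilon+\lambda_mV_m$ is well defined and has a density.

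Under weak convergence, all limit points of the empirical $u$-quantile lie in $[Q(u),Q(u+)]$. The $j$th spacing of the residuals therefore has lower limit at least $\int_{j/m}^{(j+1)/m}Q_{W_m}'$. The $j$th spacing of the errors has upper limit at most $q_m/m$. Jensen's inequality gives

$$h_m(W_m)\le\bar h_m. \tag{C1}$$

*Step 3: letting $m\to\infty$.* Suppose the conclusion fails for infinitely many $m$. Let $B_m$ be the event that $W_m$ lies below its $1/m$ quantile or above its $1-1/m$ quantile. Let $f_{W_m}$ be its density and $q$ the standard Cauchy density. Jensen's inequality gives

$$h(W_m)-h_m(W_m)=E\{-\log f_{W_m}(W_m);B_m\}\le E\{-\log q(W_m);B_m\}+\frac2m\log\frac m2 .$$

Moreover,

$$-\log q(W_m)\le\log\pi+2\log(1+|\varepsilon|)+2\log(1+|V_m|)+2\log(1+\lambda_m).$$

Since $EV_m^2\le K^2$ and $\Pr(B_m)=2/m$, Step 1 and (C1) imply

$$h(W_m)\le h(\varepsilon)+o(1)\{1+\log(1+\lambda_m)\}.$$

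On the other hand, Lemma A.3(i) gives $h(W_m)\ge\log\lambda_m+h(V_m\mid\varepsilon)\ge\log\lambda_m-\gamma$. So $\lambda_m$ is bounded, and

$$\limsup h(W_m)\le h(\varepsilon). \tag{C2}$$

Pass to a subsequence with $\alpha_m\to\alpha$ and $\lambda_m\to\lambda\ge\delta$.

If $\alpha>0$, choose $\alpha'<\alpha$ with $\gamma\alpha<\gamma_I\alpha'\le I\{P(\alpha')\}$. For large $m$, Lemmas A.3(ii) and A.2(iii) give

$$h(W_m)\ge h(\varepsilon)+I\{P(\alpha')\}-\gamma\alpha_m,$$

which contradicts (C2).

If $\alpha=0$, the law of $(\varepsilon,V_m)$ converges to $F\otimes N$ by Pinsker's inequality. Also

$$h(W_m)-h(\varepsilon)=I(V_m;W_m)-I(\varepsilon;V_m)\ge I(V_m;W_m)-\gamma\alpha_m .$$

Mutual information is weakly lower semicontinuous, so the right side has lower limit at least $I(\lambda^2)>0$. This again contradicts (C2) and completes the proof. ∎
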